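# Resource Allocation with Non-Concave Objective Functions: Sublinear Dependence on the Number of Segments

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the aggregation, or (max,+) convolution, of two objective functions defined over intervals of integers. Suppose that each function has $I$ points and consists of $s$ convex or concave segments. Andersson and Ygge showed that $O(Is)$ time suffices. We give a randomized algorithm, always exact, that takes $O(Is^{0.998})$ expected time for arbitrary real values. A corresponding bound holds for functions of different lengths.

We also treat the case where only one function has $s$ segments and the other is arbitrary. If the values are polynomially bounded integers and $s\ge I^\alpha$ for a fixed $\alpha>0$, the aggregation can be computed with high probability in $O(Is^{1-\delta})$ time, where $\delta>0$ depends only on $\alpha$. The main ingredient of both results is a reduction to sparse problems whose sizes are governed by the numbers of segments.

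## 1 Introduction

### 1.1 The Problem

Let $f_1$ and $f_2$ be defined on intervals of $I_1$ and $I_2$ integers. To *aggregate* them is to compute

$$(f_1\oplus f_2)(r)=\max_{x+y=r} f_1(x)+f_2(y),$$

together with an optimal allocation $(x,y)$, for every total $r$. This is the basic step of dynamic programming for separable resource allocation.

Suppose that the domain of $f_i$ is divided into $s_i$ intervals, called *segments*, on each of which $f_i$ is convex or concave. Put

$$N=I_1+I_2,\qquad \sigma_1=1+\frac{s_1I_2}{N},\qquad \sigma_2=1+\frac{s_2I_1}{N}.$$

For functions of equal length, $\sigma_i=\Theta(s_i)$. Three kinds of bounds are known.

- Examining all pairs of segments takes $O(I_1s_2+I_2s_1)$ time [Andersson and Ygge, 2001]. This quantity is $\Theta(N(\sigma_1+\sigma_2))$.
- Matrix searching aggregates an arbitrary function with a concave one in linear time [Aggarwal *et al.*, 1987; Axiotis and Tzamos, 2019]. A convex segment leads to staircase matrices (see, e.g., [Papadopoulos, 2026]). These can be searched in almost linear time [Klawe and Kleitman, 1990] or linear expected time [Chan, 2021]. Treating the segments one at a time gives $O(N\min(\sigma_1,\sigma_2))$ expected time.
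- The general problem with polynomially bounded integer values was recently solved in truly subquadratic time, along with 3SUM [Alman and Vassilevska Williams, 2026]. The 3SUM exponent has since been lowered to $1.921$ [arXiv:2612.10907]. These algorithms ignore the segments, and help only when there are very many of them.

Other measures of shape have been studied by Gribanov *et al.* [2022], Bringmann and Cassis [2023] and Zhou [2026]. To our knowledge, every earlier bound that is nearly linear in the length is at least linear in the number of segments.

### 1.2 Main result

We use a random access machine with words of $O(\log N)$ bits. Real values are only added, subtracted and compared, at unit cost. *With high probability* means with error probability at most $N^{-c}$, for any prescribed constant $c$.

**Theorem 1** *Let $f_1$ and $f_2$ be divided into $s_1$ and $s_2$ convex or concave segments.*

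*(a) For arbitrary real values, the aggregated function and the optimal allocations can be computed, without error, in expected time*
$$O\big(N(\sigma_1+\sigma_2)^{0.998}\big).$$

*(b) For every fixed $\alpha>0$ there is a $\delta>0$ with the following property. If the values are integers of absolute value $N^{O(1)}$ and $\sigma_2\ge N^\alpha$, then the same output can be computed with high probability in time*
$$O\big(N\sigma_2^{1-\delta}\big),$$
*regardless of the shape of $f_1$.*

Part (a) has no hidden logarithmic factors. It improves the bound of Andersson and Ygge whenever that bound is superlinear. Since the functions may be interchanged, part (b) improves the matrix searching bound by a polynomial factor whenever the values are polynomially bounded integers and that bound is $N^{1+\Omega(1)}$.

The obstacle is that the segments may be very long compared to their number. A subquadratic algorithm is then useless on the whole input, while a pair of segments is already handled in linear time. Our main technical contribution, Theorem 2, regroups the points by marginal utility. With $I$ points and $s$ segments in each function, it produces $O((I/s)\log^2(2s))$ sparse problems of size $O(s)$. Part (b) also needs an algorithm for 3SUM in which one set is smaller than the others by an arbitrary polynomial factor (Lemma 8).

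### 1.3 A note on the relation to the general problem

The use of fast algorithms for the general problem is no accident. Take $L$ unrelated pairs of functions $a_\nu,b_\nu:[0..s-1]\to[0,U]$, for $0\le\nu<L$, and put $a_\nu=b_\nu=0$ for $\nu\ge L$. For $M>U$, $0\le i<s$ and $0\le x<2L$, define

$$f_1(2Li+x)=a_x(i)-Mx^2,\qquad f_2(2Li+x)=b_x(i)-Mx^2 .$$

Each function has $s$ concave segments. At the total $2Lj+2\nu$, with $\nu<L$ and $j\le 2s-2$, the offsets $x,y$ sum to $2\nu$ or $2\nu+2L$. Hence $x^2+y^2\ge2\nu^2+2$ unless $x=y=\nu$, and

$$(f_1\oplus f_2)(2Lj+2\nu)=(a_\nu\oplus b_\nu)(j)-2M\nu^2 .$$

Thus any $O(Is^\gamma)$ algorithm solves general instances of length $s$ in $O(s^{1+\gamma})$ amortized time each, however long the segments are.

## 2 The Aggregation Algorithm

In this section and in Section 3.1, both functions are defined on $[0..I-1]$. A function is $-\infty$ outside its domain. The *slopes* of $f$ are the values $\Delta f(x)=f(x+1)-f(x)$ for $0\le x\le I-2$. We also set $\Delta f(-1)=+\infty$ and $\Delta f(I-1)=-\infty$. We assume that the $2I-2$ slopes of $f_1$ and $f_2$ are distinct and have been sorted. Section 4 removes these assumptions.

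**Definition 1** *A point $x$ is a* peak *of $f$ at price $\mu$ if $\Delta f(x-1)\ge\mu\ge\Delta f(x)$. It is a* valley *if both inequalities are reversed.*

We assume that $f_i$ has at most $k_i$ peaks at every price, where $1\le k_2\le k_1\le 2I$. Nothing else about the shapes will be used. Note that

$$x<x' \text{ and } \Delta f(x)\ge\mu\ge\Delta f(x')\quad\Longrightarrow\quad [x+1..x'] \text{ contains a peak at price }\mu. \tag{1}$$

Indeed, take the first point after $x$ at which $\Delta f\le\mu$. By (1), two non-adjacent valleys have a peak between them. Adjacent valleys require a slope equal to $\mu$, which occurs at most once. So $f_i$ has at most $k_i+2$ valleys at every price.

The algorithm works with a list of *prices* $\mu_1>\dots>\mu_T$, where we set $\mu_0=+\infty$ and $\mu_{T+1}=-\infty$. A point $x$ of $f_i$ belongs to *class* $t$ if $\mu_t>\Delta f_i(x)\ge\mu_{t+1}$. The list defines the strictly concave function

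$$q(t)=\mu_1+\dots+\mu_t,\qquad 0\le t\le T.$$

**Definition 2** *An* arc *with* origin *$p$ is a function $x\mapsto e+q(x-p)$ on $[p..p+T]$, where $e$ is a constant. We call $t$ a* label *of a function $h$ at $x$ if some arc with origin $x-t$ is at most $h$ everywhere and equals the finite value $h(x)$ at $x$.*

**Lemma 1** *(i) If $t$ and $t'$ are labels of $h$ at $x<x'$, then $x-t\le x'-t'$.*

*(ii) Let $t$ be a label of $h$ at $x$, and delete some prices. The number of survivors among $\mu_1,\dots,\mu_t$ is a label of $h$ at $x$ for the new list.*

**Proof.** (i) Otherwise the origins $p=x-t$ and $p'=x'-t'$ satisfy $p'<p\le x<x'\le p'+T$, so both arcs are finite on $[x..x']$. The first arc minus the second is nonnegative at $x$ and nonpositive at $x'$. But this difference is strictly increasing, since $q$ is strictly concave.

(ii) Being a label means that

$$h(x+d)\ge h(x)+\mu_{t+1}+\dots+\mu_{t+d}\quad (d\le T-t),$$
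$$h(x-d)\ge h(x)-\mu_t-\dots-\mu_{t-d+1}\quad (d\le t).$$

Deleting prices can only shorten the ranges of $d$ and lower the right-hand sides. □

Let $T<I$. For each origin $p\in[0..I-1-T]$, the highest arc below $f$ has the constant $e(p)=\min_t\,(f(p+t)-q(t))$. The upper envelope of these arcs is

$$f^\circ=e\oplus q .$$

It is finite on $[0..I-1]$, and $f^\circ\le f$.

We use the fact that an arbitrary function and a concave function can be aggregated, with allocations, in linear time [Aggarwal *et al.*, 1987; Axiotis and Tzamos, 2019]; see also [Zhou, 2026, Lemma 4.5]. One application gives $-e$, from $-f$ and the reflection of $q$. A second gives $f^\circ$ and a label of $f^\circ$ at every point.

In mathematical morphology, $f^\circ$ is called the opening of $f$ by $q$ [Serra, 1982]. Part (i) of the next lemma is a discrete relative of the contact set estimates obtained by sliding paraboloids [Caffarelli and Cabré, 1995].

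**Lemma 2** *Suppose that $f$ has at most $k$ peaks at every price. Then (i) at most $kT$ points satisfy $f^\circ(x)<f(x)$, and (ii) any given $t$ is a label of $f^\circ$ at no more than $2k$ of them.*

**Proof.** For each origin $p$, choose a point $x_p=p+t_p$ where the highest arc meets $f$. Then $f^\circ(x_p)=f(x_p)$, and $t_p$ is a label of both functions there. By Lemma 1(i), the sequence $x_p$ is nondecreasing. Add the sentinels $(x_{-1},t_{-1})=(-1,0)$ and $(x_{I-T},t_{I-T})=(I,T)$.

Let *gap* $p$ consist of the points strictly between $x_p$ and $x_{p+1}$. The gaps are disjoint, and they contain all points where $f^\circ<f$. Say that gap $p$ *spans* $t$ if $t_p<t\le t_{p+1}$. Since $x_{p+1}-x_p-1=t_{p+1}-t_p$, a gap spans as many indices as it has points. If gap $p$ spans $t$, then

$$\Delta f(x_p)\ge\mu_{t_p+1}\ge\mu_t\ge\mu_{t_{p+1}}\ge\Delta f(x_{p+1}-1).$$

By (1), the gap contains a peak at price $\mu_t$. Hence each $t\in[1..T]$ is spanned by at most $k$ gaps, which proves (i).

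For (ii), let $t$ be a label of $f^\circ$ at a point $x$ in gap $p$. Lemma 1(i) gives $p\le x-t\le p+1$. (At a sentinel the inequality is automatic, because $0\le x-t\le I-1-T$.) So $x-p$ is $t$ or $t+1$, and the gap spans $x-p$. In each of the two cases there are at most $k$ possible gaps, and the gap determines $x$. □

Algorithm 1 maintains a lower bound $F$ on $f_1\oplus f_2$ and two sets $A_1,A_2$ of *active* points. With each finite value $F(r)$ it stores an allocation of $r$ whose utility is at least $F(r)$.

To *thin* the price list, we scan it once. A price is deleted if the union of the two classes it currently separates has at most $8k_i$ points of $A_i$, for both $i=1$ and $i=2$.

For the last step, let $E_i^t$ be the set of $x\in A_i$ such that the closed interval between $\Delta f_i(x-1)$ and $\Delta f_i(x)$ meets $[\mu_{t+1},\mu_t]$.

> 1. Set $F\leftarrow-\infty$ and $A_1,A_2\leftarrow[0..I-1]$. Take all slopes as prices, and thin the list.
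> 2. While $Tk_1k_2>I$, perform a round and thin the list.
> 3. If $T=0$, perform one more round. Otherwise, update $F$ with every allocation in $E_1^t\times E_2^t$, for $t=0,\dots,T$.
>
> A *round* replaces $F$ by $F'=\max(F,\ f_1^\circ\oplus f_2,\ f_1\oplus f_2^\circ)$. It then removes from $A_i$ all points where $f_i^\circ=f_i$.

**Algorithm 1:** Aggregation with a shrinking price list.

**Lemma 3** *Algorithm 1 computes $f_1\oplus f_2$ and the optimal allocations. After Step 1 we always have $T\le I/(2k_2)$. There are $O(\log(2k_1))$ rounds. Each thinning, and the second alternative of Step 3, takes $O(I)$ time.*

**Proof.** Two invariants hold initially and are preserved by rounds and by thinning:

$$\text{every class has at most } 8k_i \text{ points of } A_i; \tag{2}$$
$$F(x+y)\ge f_1(x)+f_2(y)\quad\text{unless } x\in A_1 \text{ and } y\in A_2. \tag{3}$$

Give each point of $A_i$ the weight $1/(8k_i)$. After thinning, any two adjacent classes weigh more than $1$ together. Summing over the $T$ adjacent pairs gives

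$$T\le \frac{|A_1|}{4k_1}+\frac{|A_2|}{4k_2}.$$

Thus $T\le I/(2k_2)<I$ after Step 1. A round leaves $|A_i|\le k_iT$ by Lemma 2(i), so the next thinning at least halves $T$. This bounds the number of rounds. Thinning takes linear time because the slopes are sorted.

If $T=0$ in Step 3, the last round empties the active sets, and correctness follows from (3).

Otherwise $1\le T\le I/(k_1k_2)$. By (3), only optimal allocations $(x,y)\in A_1\times A_2$ can still be missing. As in [Andersson and Ygge, 2001], moving one unit in either direction shows that

$$\Delta f_1(x)\le\Delta f_2(y-1)\quad\text{and}\quad\Delta f_2(y)\le\Delta f_1(x-1).$$

The slope intervals of $x$ and $y$ therefore intersect, so $(x,y)\in E_1^t\times E_2^t$ for some $t$. A point of $E_i^t$ is in class $t$, or is a peak or valley at price $\mu_t$ or $\mu_{t+1}$. Hence $|E_i^t|=O(k_i)$, and the step takes $O(I+(T+1)k_1k_2)=O(I)$ time. □

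It remains to carry out a round. Fix one label of $f_i^\circ$ at every point, and define

$$V_i^t=\{x\in A_i:\text{ the fixed label of } f_i^\circ \text{ at } x \text{ is } t\},$$
$$W_i^t=\{x\in A_i:\ f_i(x)+q(t)=(f_i\oplus q)(x+t)\}.$$

**Definition 3** *A $t$-candidate for the total $x+y$ is a pair $(x,y)\in V_1^t\times W_2^t$, with value $f_1^\circ(x)+f_2(y)$, or a pair $(x,y)\in W_1^t\times V_2^t$, with value $f_1(x)+f_2^\circ(y)$.*

**Lemma 4** *The sets $V_i^t$ and $W_i^t$ have at most $13k_i$ points each. Their total size is $O(I)$, and they can all be listed in $O(I)$ time.*

**Proof.** By Lemma 2(ii), at most $2k_i$ points of $V_i^t$ have $f_i^\circ<f_i$. At any other point $x\in V_i^t$, the index $t$ is a label of $f_i$. Then $\Delta f_i(x)\ge\mu_{t+1}$ and $\Delta f_i(x-1)\le\mu_t$, so $x$ is in class $t$ or is a valley at price $\mu_t$. By (2),

$$|V_i^t|\le2k_i+8k_i+k_i+2\le13k_i.$$

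For $x\in W_i^t$, moving one unit gives $\Delta f_i(x)\le\mu_t$ and $\Delta f_i(x-1)\ge\mu_{t+1}$. So $x$ is in class $t$, or has slope exactly $\mu_t$, or is a peak at price $\mu_{t+1}$. Thus $|W_i^t|\le 9k_i+1$.

The sets $V_i^t$ partition $A_i$. To list the sets $W_i^t$, compute $f_i\oplus q$ with one optimal allocation $(x(w),w-x(w))$ for every total $w$. Any optimal allocation $(x,t)$ of $w$ gives a label of $f_i\oplus q$ at $w$ with origin $x$. By Lemma 1(i), $x(w-1)\le x\le x(w+1)$, where missing bounds are read as $0$ and $I-1$. These ranges have total length $O(I)$, so we can scan them all. □

**Lemma 5** *(i) If $F'(r)>F(r)$, some candidate for $r$ has value $F'(r)$.*

*(ii) If a $t$-candidate for $r$ has value $F'(r)$, then $t$ is a label of $F'$ at $r$.*

*(iii) If $F'(r)=F(r)$, every label of $F$ at $r$ is a label of $F'$ at $r$.*

**Proof.** (i) By symmetry, suppose that $F'(r)=f_1^\circ(x)+f_2(y)$ with $x+y=r$. Both points are active, by (3) and $f_1^\circ\le f_1$. Let $x\in V_1^t$. If $y\notin W_2^t$, there are $y',t'$ with $y'+t'=y+t$ and $f_2(y')+q(t')>f_2(y)+q(t)$. Put $x'=x-t+t'$. Since $t$ is a label,

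$$f_1^\circ(x')\ge f_1^\circ(x)+q(t')-q(t).$$

Then $x'+y'=r$ and $f_1^\circ(x')+f_2(y')>F'(r)$, a contradiction.

(ii) Again by symmetry, take $(x,y)\in V_1^t\times W_2^t$. Move the arc that meets $f_1^\circ$ at $x$ by $y$ horizontally and by $f_2(y)$ vertically. The result lies below $f_1^\circ\oplus f_2\le F'$ and meets $F'$ at $r$.

(iii) An arc below $F$ is also below $F'$. □

## 3 Finding the Best Candidates

A round has $O(Ik_2)$ candidates, which is too many to inspect. We find the best ones by means of the following problem.

**Definition 4** *An instance of* sparse aggregation *consists of sets $X,Y,Z$ of integers and values $u(x)$, $v(y)$ for $x\in X$, $y\in Y$. For each $z\in Z$, we must find a pair $(x,y)\in X\times Y$ with $x+y=z$ that maximizes $u(x)+v(y)$, or report that no pair has sum $z$.*

### 3.1 Reduction to Sparse Aggregation

**Theorem 2** *Let $f_1,f_2,k_1,k_2$ be as in Section 2. Suppose that sparse aggregation with $|X|\le13k_1$ and $|Y|\le13k_2$ can be solved in expected time $\psi\cdot(|X|+|Z|+k_2)$, where $\psi\ge1$. Then $f_1$ and $f_2$ can be aggregated in expected time*
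$$O\big(\psi I\log(2k_1)\log(2k_2)\big).$$

**Proof.** By Lemma 3, it suffices to perform a round in $O(\psi I\log(2k_2))$ expected time. Along with every finite value $F(r)$ we keep a label. Lemma 1(ii) updates these labels in linear time when the price list is thinned. By Lemma 5, comparing $F(r)$ with a best candidate for $r$ gives $F'(r)$, a label and an allocation.

Let $D$ be the power of two with $k_2\le D<2k_2$, and choose a residue $\rho$ modulo $D$ uniformly at random. We first settle the totals $r\equiv\rho\pmod D$ by listing all their candidates. For each $t$, this is done by bucketing $V_2^t$ and $W_2^t$ modulo $D$. The cost is $O(I+(T+1)D)=O(I)$ plus the number of candidates listed. By Lemma 4 there are $O(Ik_2)$ candidates in all, so the expected number listed is $O(I)$.

Next, for $d=D/2,D/4,\dots,1$, we settle the totals $r\equiv\rho+d\pmod{2d}$. For a settled total $r$ with label $t$, write $o(r)=r-t$. Put $o(r)=0$ for $r<0$ and $o(r)=2I-2$ for $r>2I-2$. For a total $r$ of the current stage, $o(r-d)$ and $o(r+d)$ are known. By Lemma 1(i), every label $t$ of $F'$ at $r$ satisfies

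$$o(r-d)\le r-t\le o(r+d). \tag{4}$$

By Lemma 5(ii), only $t$-candidates satisfying (4) can attain $F'(r)$. Let $Z_t$ be the set of totals of this stage for which $t$ satisfies (4). The widths of the ranges telescope, so $\sum_t|Z_t|=O(I)$.

For each $t$, solve the sparse instances $(V_1^t,W_2^t,Z_t)$ and $(W_1^t,V_2^t,Z_t)$ with the values of Definition 3. They have the permitted sizes by Lemma 4. Since $(T+1)k_2=O(I)$, their total cost is $O(\psi I)$. There are $\log_2D$ stages. □

Both algorithms below begin with a standard step. Sort $X$ and $Y$, and cut them into at most $R$ blocks $X_i$ and at most $R$ blocks $Y_j$ of consecutive elements. A *task* is a triple $(z,i,j)$ with $z\in Z$ and

$$\min X_i+\min Y_j\le z\le\max X_i+\max Y_j .$$

For given $z$ and $i-j$ there is at most one task. So each $z$ has fewer than $2R$ tasks, and they can be found by binary search. It is enough to treat each task within $X_i\times Y_j$.

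In the rest of this section, $\tilde O$ hides factors polylogarithmic in the size of the instance at hand.

### 3.2 Sets of Similar Size

We use the following result.

**Fact 1** [Alman and Vassilevska Williams, 2026, Theorem 1] *Let $m\ge D^{18}$, and let $P\in\mathbb Z^{m\times D}$ and $Q\in\mathbb Z^{D\times m}$ have entries of absolute value $m^{O(1)}$. Any prescribed set of at most $m^2/\sqrt D$ entries of $PQ$ can be computed deterministically in $O(m^2/D^{0.063})$ operations on $O(\log m)$-bit integers.*

Those authors derive a bound for real 3SUM from Fact 1, using a reduction of Chan *et al.* [2022] and the trick of Fredman [1976]. The next lemma follows the same approach. We include a proof because we need an optimal pair for every $z$.

**Lemma 6** *Sparse aggregation with $|X|,|Y|,|Z|\le m$ can be solved, without error, in $O(m^{1.9977})$ expected time. The values are only added, subtracted and compared.*

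**Proof.** Let $D=\lfloor m^{1/18}\rfloor$, and use blocks of size $d=\lceil D^{0.479}\rceil$. There are $O(m^2/d)$ tasks.

Put $\bar x=(x,u(x),x)$ and $\bar y=(y,v(y),0)$. Order the *cells* $(x,y)$ lexicographically by the sums $\bar x+\bar y$, which are distinct. In a task for $z$, call a cell *low* if $x+y\le z$, and *high* otherwise. It suffices to find the largest low cell of every task. The *row* of a cell is the position of $x$ in its block, a number in $[1..d]$.

*Counting.* Suppose that the rows have integer weights in $[0..d^2]$, and that $O(m^2/d)$ cells $(x,y)$ are given. For each of them we want the total weight of the cells $(x',y')$, in the same pair of blocks, that do not exceed it. The condition is

$$\bar x'-\bar x\le\bar y-\bar y'.$$

Sort the at most $2md$ differences within blocks, putting those from $X$ first in case of ties. Cut the list into $D$ groups of size $O(md/D)$. Let $P[x,g]$ be the total weight of the $x'$ with $\bar x'-\bar x$ in group $g$. Let $Q[g,y]$ be the number of $y'$ with $\bar y-\bar y'$ in a later group.

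The entry $(PQ)[x,y]$ accounts for all pairs of differences in different groups. The required entries take $O(D^{0.021})$ applications of Fact 1. The $O(m^2d^2/D)$ pairs within groups are enumerated directly. Both parts cost $\tilde O(m^2/D^{0.042})$.

*Searching.* Each task remembers the largest low cell and the smallest high cell it has probed. The cells strictly between them are *live*; initially all cells are live. Counting with unit weights tells us when no cell is live, and the task is then finished.

All tasks take steps together. In one step, choose $\nu$ uniformly from $[1..\lceil\log_2d\rceil+1]$, and select each row independently with probability $2^{-\nu}$. By counting, each task obtains

$$M_a=\sum(\text{row number})^a,\qquad a=0,1,2,$$

where the sum is over its live cells in selected rows. By the equality case of the Cauchy–Schwarz inequality, exactly one selected row has live cells if and only if $M_0>0$ and $M_0M_2=M_1^2$. That row is then $M_1/M_0$. Its live cells form an interval, which we find by binary search, and we probe the median of this interval.

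Suppose that $n\ge1$ rows of a task have live cells. One choice of $\nu$ gives $1/4<n2^{-\nu}\le1/2$. So a probe is made with probability $\Omega(1/\log m)$, and by symmetry its row is uniform among the $n$ rows.

Let $n_1$ of the row medians be low and $n_2$ be high. Probing the $a$-th smallest low median, or the $a$-th largest high median, removes $a$ medians from the live cells. The expected number removed by a probe is therefore at least $(n_1^2+n_2^2)/(2n)\ge n/4$. A row that loses its median keeps at most half of its live cells.

Let $\Phi$ be the sum, over the rows, of the binary length of the number of live cells. Since $\Phi\le n(1+\log_2 d)$, a step reduces $\Phi$ in expectation by a fraction $\Omega(1/\log^2m)$. The sum of $\Phi$ over all tasks is initially $m^{O(1)}$, so all tasks finish within $O(\log^3m)$ expected steps. The total time is $\tilde O(m^{2-0.042/18})=O(m^{1.9977})$. □

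### 3.3 One Large and One Small Set

When $f_1$ is arbitrary, $X$ and $Z$ may be far larger than $Y$. We handle this case by computing selected entries of many convolutions.

The idea of computing only selected entries comes from Alman and Vassilevska Williams [2026], and Chan *et al.* [2026] gave a version based on convolution. We also use the fact that Kronecker powers split into a sparse part and a part of low rank [Alman and Williams, 2017; Alman, 2021; Kivva, 2021]; we prove the form we need. Applying this splitting along several axes is what permits an arbitrary polynomial imbalance.

**Lemma 7** *Fix $\varepsilon,C>0$ and an integer $b\ge2$ such that $b+1$ is prime. There are an integer $c$ and an $\eta>0$ with the following property. Let $G=\mathbb Z_b^\ell$, where $c$ divides $\ell$, and suppose that $K=|G|\le R^C$. Functions $\varphi_1,\dots,\varphi_R,\chi_1,\dots,\chi_R:G\to\mathbb F_{b+1}$ can be preprocessed in time*
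$$R^{2+o(1)}K^{1-\eta}+\tilde O(RK)$$
*so that any value $(\varphi_i*\chi_j)(w)=\sum_{g\in G}\varphi_i(g)\chi_j(w-g)$ can be found in $O(K^\varepsilon)$ time.*

**Proof.** Let $\omega$ generate the multiplicative group of the field, and let $M=(\omega^{w\xi})_{0\le w,\xi<b}$. With suitably normalized Fourier transforms,

$$\varphi_i*\chi_j=M^{\otimes\ell}(\hat\varphi_i\hat\chi_j),$$

where the product is pointwise. A Kronecker power can be applied one coordinate at a time, so all the transforms take $\tilde O(RK)$ time.

Choose $c\ge\max(6C,2/\varepsilon)$. Put $\lambda=\ell/c$, $K_1=b^\lambda=K^{1/c}$ and $H=M^{\otimes\lambda}$. The leading principal minors of $M$ are nonzero Vandermonde determinants, so $M$ is the product of a lower and an upper triangular matrix. Taking Kronecker powers gives $H=LU$. Here $L[w,\zeta]\ne0$ implies $\zeta\le w$, and $U[\zeta,\xi]\ne0$ implies $\zeta\le\xi$, coordinatewise in $[0..b-1]^\lambda$.

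Call an index *typical* if its digit sum is within $\theta\lambda$ of $(b-1)\lambda/2$. Let $\Pi$ be the diagonal projection onto the typical indices, let $\Pi'$ be the complementary projection, and set

$$S=\Pi L\Pi U\Pi .$$

Two comparable typical indices differ by a nonnegative vector of sum at most $2\theta\lambda$. So each row of $S$ has at most $\binom{\lambda+\lfloor2\theta\lambda\rfloor}{\lambda}^2$ nonzero entries. Fix $\theta>0$ so small that this is at most $K_1^{\varepsilon/2}$.

By Hoeffding's inequality, at most $2K_1\exp(-2\theta^2\lambda/b^2)$ indices are not typical. Since

$$H-S=\Pi'LU+\Pi L\Pi'U+\Pi L\Pi U\Pi',$$

we obtain $H=S+PQ$, where $P$ has $O(K_1^{1-\eta'})$ columns for a constant $\eta'>0$. The matrices $S,P,Q$ can be tabulated in $O(K_1^3)=O(R)$ time. Through their factorizations, $H$ and $S$ can each be applied to a vector in $O(\lambda K_1)$ time. Telescoping gives

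$$M^{\otimes\ell}=H^{\otimes c}=S^{\otimes c}+\sum_{a=1}^c S^{\otimes(a-1)}\otimes PQ\otimes H^{\otimes(c-a)}. \tag{5}$$

For all $a,i,j$ we store the vector

$$\big(S^{\otimes(a-1)}\otimes Q\otimes H^{\otimes(c-a)}\big)(\hat\varphi_i\hat\chi_j).$$

It has $O(K^{1-\eta})$ entries, where $\eta=\eta'/c$.

To compute these vectors, apply $Q$ first. Fix a row of $Q$ and the indices on the other $c-1$ axes. The $R^2$ resulting numbers, one for each $(i,j)$, are the entries of the product of an $R\times K_1$ matrix and a $K_1\times R$ matrix. Such a product takes $R^{2+o(1)}$ time whenever $K_1\le R^{0.17}$ [Coppersmith, 1982], and we have $K_1\le R^{1/6}$. Then apply $S$ and $H$ along the other axes, at a cost of $O(\ell)$ per entry.

To answer a query, use (5). The first term needs at most $K^{\varepsilon/2}$ products $\hat\varphi_i(\xi)\hat\chi_j(\xi)$. Each other term needs one row of $P$ and $O(K_1)=O(K^{\varepsilon/2})$ stored entries. □

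The *sum search* problem for sets $X,Y,Z$ of integers is to find, for every $z\in Z\cap(X+Y)$, a pair $(x,y)$ with $x+y=z$. The use of blocks and hashing below follows the reductions from 3SUM to set disjointness [Kopelowitz *et al.*, 2016]. We add random tags to control the effect of carries.

**Lemma 8** *For every $C\ge1$ there is a $\delta>0$ with the following property. Let $m\le n\le m^C$, $|X|,|Z|\le n$ and $|Y|\le m$, and let all numbers have absolute value $m^{O(1)}$. Then sum search can be solved in $O(nm^{1-\delta})$ time, with error probability at most $m^{-c'}$ for any prescribed constant $c'$.*

**Proof.** We may assume that $m$ is large. Let $R=\lceil\sqrt m\rceil$, and use blocks of sizes $\lceil n/R\rceil$ and $\lceil m/R\rceil$. Then $|X_i||Y_j|\le4n$, and there are $O(nR)$ tasks.

Put $\varepsilon=1/(20C)$, and fix $b$ such that $b+1$ is prime and $b^\varepsilon\ge8$. Take $c$ and $\eta$ from Lemma 7, with $2C+1$ in place of $C$. Let $\ell$ be the least multiple of $c$ with $K=b^\ell\ge64n$. Then

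$$K=\Theta(n),\qquad K\le R^{2C+1},\qquad 8^\ell\le K^\varepsilon=O(m^{1/20}).$$

We describe one trial.

*Hashing.* Choose a random prime $\pi\in[K/2,K]$ and a random multiplier $a\in[0..\pi-1]$. Let $h(x)\in G=\mathbb Z_b^\ell$ be the vector of base-$b$ digits of $ax\bmod\pi$. Write $\operatorname{val}(w)$ for the integer with digit vector $w$. Addition in $G$ drops the carries, so

$$a(x+y)\equiv\operatorname{val}(h(x)+h(y))+e\pmod\pi$$

for some $e$ in the set $E$ of the $2^\ell$ subset sums of $b,b^2,\dots,b^\ell$. This has two consequences.

First, if $x+y=z$, then $h(x)+h(y)$ lies in a set $\Gamma(z)$ of at most $2^{\ell+1}$ vectors, which we can list from $z$ alone.

Second, if $x'+y'\ne x+y$, then

$$\Pr[h(x')+h(y')=h(x)+h(y)]\le 3\cdot4^\ell/K. \tag{6}$$

Indeed, $\pi$ divides the difference of the two sums with probability $O(\log K/K)$, which is at most $4^\ell/K$ for large $m$. Otherwise $a$ times the difference is uniform modulo $\pi$, and it must fall in $E-E$. This has probability at most $4^\ell/\pi$.

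*Tags and sampling.* Choose $4^\ell$ independent uniform vectors $g_\tau\in G$. Give each $y\in Y$ an independent uniform tag $\tau(y)\in[1..4^\ell]$, and put $h'(y)=h(y)+g_{\tau(y)}$. Choose $\nu$ uniformly from $[1..\lceil\log_2m\rceil+1]$, and keep each $y$ independently with probability $2^{-\nu}$.

Consider a task $(z,i,j)$ that has a solution. With probability $\Omega(1/\log m)$, exactly one solution $(x,y)$ is kept. Condition on such an outcome of the sampling, and let $w=h(x)+h'(y)$. Every other kept pair $(x',y')\in X_i\times Y_j$ has $x'+y'\ne z$. We bound the expected number of these pairs with $h(x')+h'(y')=w$.

- By (6), the pairs with $y'=y$ contribute at most $\lceil n/R\rceil\cdot3\cdot4^\ell/K=o(1)$.
- If $y'\ne y$, the tags agree with probability $4^{-\ell}$, and then (6) applies. If they differ, the collision probability is $1/K$. So each such pair contributes at most $4/K$, and together they contribute at most $16n/K\le1/4$.

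Hence, with conditional probability at least $1/2$, the solution is the only kept pair of $X_i\times Y_j$ that is mapped to $w$.

*Recovery.* Let $\varphi_i(g)$ count the $x\in X_i$ with $h(x)=g$. For each bit position $\beta$, let $\chi_j^\beta(g)$ count the kept $y\in Y_j$ with $h'(y)=g$ whose rank in $Y$ has bit $\beta$ set. Take the counts modulo $b+1$, and apply Lemma 7 for each $\beta$.

For every task, go through the at most $2\cdot8^\ell$ vectors $w$ in the sets $\Gamma(z)+g_\tau$. If the values $(\varphi_i*\chi_j^\beta)(w)$ spell the rank of some $y\in Y$, test whether $z-y\in X$. No false pair is reported, and an isolated solution is always found.

Thus $O(\log^2m)$ trials give the required error probability. Each takes time

$$R^{2+o(1)}K^{1-\eta}+\tilde O(nRK^{2\varepsilon})\le nm^{1-\eta+o(1)}+\tilde O(nm^{0.6}).$$

Any $\delta<\min(\eta,0.4)$ will do. □

We pass from sums to optimal values by the usual scaling (cf. [Cygan *et al.*, 2019]).

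**Lemma 9** *Sparse aggregation with integer values in $[0,2^B)$, where $B\ge1$, reduces to $O(B)$ sum searches on sets of at most the same sizes. The numbers grow by $O(B)$ bits.*

**Proof.** Let $c_j(z)$ be the optimum for the values $u_j=\lfloor u/2^j\rfloor$ and $v_j=\lfloor v/2^j\rfloor$. At level $j$, encode $x$ as $2^{B+2}x+u_j(x)$ and $y$ as $2^{B+2}y+v_j(y)$. At level $B$ all values are zero, and the targets $2^{B+2}z$ identify the feasible $z$. For these,

$$c_j(z)-2c_{j+1}(z)\in\{0,1,2\}.$$

So three searches, with targets $2^{B+2}z+2c_{j+1}(z)+a$ for $a=0,1,2$, determine $c_j(z)$ and a pair attaining it. Level $0$ gives the answer. □

## 4 Proof of Theorem 1

*Equal lengths.* Let $I=\min(I_1,I_2)$. Cover the longer domain by $J=\lceil\max(I_1,I_2)/I\rceil$ subintervals of length $I$, disjoint except possibly for the last two. Then $N/2\le JI\le N$. Aggregate each piece with the shorter function, and combine the results in $O(N)$ time.

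Let $s_{ij}$ be the number of segments of $f_i$ in subproblem $j$. For the shorter function, $s_{ij}=s_i\le2\sigma_i$. For the longer one, $\sum_js_{ij}\le2s_i+J$. In both cases

$$\frac1J\sum_j s_{ij}\le4\sigma_i. \tag{7}$$

*Distinct slopes.* In a subproblem, shift both domains to $[0..I-1]$. Number the slopes by distinct integers from $[1..2I]$, increasing along convex segments and decreasing along concave ones. Add to each slope its number times a positive infinitesimal. Real values are then stored as pairs and compared lexicographically. For integer values, we instead multiply the original functions by $5I^2$ and add the numbers themselves.

The slopes are now distinct and the segments are preserved. Every allocation that is optimal for the new functions is optimal for the old ones. Merging the monotone runs sorts the slopes in $O(I\log(s_{1j}+s_{2j}))$ time.

At any price, a strictly concave segment has at most two peaks, and a strictly convex segment can have peaks only at its ends. So $f_i$ has at most $2s_{ij}$ peaks at every price.

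*Part (a).* In subproblem $j$, take $k_1=k_2=k=2\max(s_{1j},s_{2j})$. To solve a sparse instance, cut $Z$ into parts of size at most $13k$ and apply Lemma 6 to each. This gives $\psi=O(k^{0.9977})$. By Theorem 2, the subproblem takes expected time

$$O(Ik^{0.9977}\log^2(2k))=O(Ik^{0.998}).$$

Summing over $j$, and using (7) and the concavity of $k\mapsto k^{0.998}$, we obtain $O(N(\sigma_1+\sigma_2)^{0.998})$.

*Part (b).* We may assume that $\alpha\le1$ and that $N$ is large. Take $k_1=2I$ and $k_2=\max(2s_{2j},\lceil\sigma_2\rceil)$. Since $\sigma_2\le I+1$, we have $N^\alpha\le k_2\le k_1$.

In a sparse instance, put $m=13k_2$ and $n=|X|+|Z|+m$. Then $n=O(N)$, so $n\le m^{2/\alpha}$. All positions and values are integers of absolute value $N^{O(1)}=m^{O(1)}$, and a shift makes the values nonnegative. Lemmas 8 and 9 give $\psi=O(k_2^{1-\delta'}\log N)$, where $\delta'>0$ depends only on $\alpha$.

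If the sparse instances are answered correctly, Theorem 2, (7) and concavity bound the expected total time by $O(N\sigma_2^{1-\delta'}\log^3N)$. Stop a run when it exceeds twice this bound, and allow $O(\log N)$ runs. There are only $N^{O(1)}$ sum searches altogether. Hence, with high probability, all of them are correct and some run finishes. Since $\sigma_2\ge N^\alpha$, taking $\delta=\delta'/2$ absorbs the logarithms. □

## 5 Implications

*Many objective functions.* Andersson and Ygge observe that an aggregated function can have far more segments than its constituents. Theorem 1(b) is unaffected by this growth. Consider $n\le I^{O(1)}$ functions on $[0..I-1]$, with polynomially bounded integer values and at most $s$ segments each, where $I^\alpha\le s\le I$. Incorporate them one at a time, truncating the running aggregate to $[0..I-1]$. With high probability, this solves the allocation problem for all totals below $I$ in $O(nIs^{1-\delta})$ time, for some $\delta>0$ depending on $\alpha$.

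*Faster 3SUM algorithms.* For integer values, the reduction keeps the whole saving in the exponent.

**Corollary 1** *Let $0\le\gamma\le1$. Suppose that, for sets $X,Y,Z$ of at most $m$ polynomially bounded integers, $Z\cap(X+Y)$ can be computed with bounded error in $O(m^{1+\gamma})$ time. Then, for every fixed $\varepsilon>0$, functions with integer values of absolute value $N^{O(1)}$ can be aggregated with high probability in $O(N^{1+\varepsilon}(\sigma_1+\sigma_2)^\gamma)$ time.*

**Proof.** Sum search needs only polylogarithmically many calls to the assumed algorithm. Repetition reduces the error, and we sample $Y$ and read off ranks bit by bit, as in Lemma 8.

If $\min(I_1,I_2)\le N^{\varepsilon/2}$, use the quadratic algorithm. Otherwise follow the proof of part (a), raising $k$ to at least $N^{\varepsilon/2}$ so that all numbers are polynomial in $k$. Use Lemma 9 in place of Lemma 6, and handle errors as in part (b). □

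The $O(m^{1.921})$ algorithm of [arXiv:2612.10907] answers the membership question for each element of the third set, which corresponds to $\gamma=0.921$. Theorem 1 does not depend on that result.

*Peaks instead of segments.* Listing all candidates in every round gives an elementary deterministic algorithm. Under the assumptions of Section 2, it takes $O(Ik_2\log(2I))$ time, however many peaks $f_1$ has. The number of peaks can be much smaller than the number of segments. For example, $-x^2+(-1)^x$ has at most two peaks at every price, but needs $\Omega(I)$ segments.

## 6 Conclusions and Future Work

The cost of aggregation need not grow linearly with the number of convex and concave segments. The reason is that a short price list captures most points of a function with few peaks, and the labels it induces confine each total to few classes on average.

Both parts of Theorem 1 are randomized and rely on algebraic algorithms with very large constants, so we make no claim of practical speed. For real values and very unequal $\sigma_1$ and $\sigma_2$, matrix searching can still be faster than part (a). We leave open whether part (b) extends to real values, and whether it holds with a single $\delta$ for all $\sigma_2$.

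## References

[Aggarwal *et al.*, 1987] A. Aggarwal, M. Klawe, S. Moran, P. Shor, and R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica*, 2, 1987.

[Alman, 2021] J. Alman. Kronecker products, low-depth circuits, and matrix rigidity. In *STOC*, 2021.

[Alman and Vassilevska Williams, 2026] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[Alman and Williams, 2017] J. Alman and R. Williams. Probabilistic rank and matrix rigidity. In *STOC*, 2017.

[Andersson and Ygge, 2001] A. Andersson and F. Ygge. Efficient resource allocation with non-concave objective functions. *Computational Optimization and Applications*, 20, 2001.

[arXiv:2612.10907] 3SUM in $O(n^{1.921})$ time via selected-entries subset convolution. Preprint, 2026.

[Axiotis and Tzamos, 2019] K. Axiotis and C. Tzamos. Capacitated dynamic programming: faster knapsack and graph algorithms. In *ICALP*, 2019.

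[Bringmann and Cassis, 2023] K. Bringmann and A. Cassis. Faster 0-1-knapsack via near-convex min-plus-convolution. arXiv:2305.01593, 2023.

[Caffarelli and Cabré, 1995] L. Caffarelli and X. Cabré. *Fully Nonlinear Elliptic Equations.* American Mathematical Society, 1995.

[Chan, 2021] T. M. Chan. (Near-)linear-time randomized algorithms for row minima in Monge partial matrices and related problems. In *SODA*, 2021.

[Chan *et al.*, 2022] T. M. Chan, V. Vassilevska Williams, and Y. Xu. Hardness for triangle problems under even more believable hypotheses. In *STOC*, 2022.

[Chan *et al.*, 2026] T. M. Chan, R. Itakura, Z. Ma, and Y. Yu. 3SUM made simpler (without matrix multiplication), $k$-SUM hypothesis refuted for odd $k$, and real 3SUM/APSP derandomized. arXiv:2610.42012, 2026.

[Coppersmith, 1982] D. Coppersmith. Rapid multiplication of rectangular matrices. *SIAM Journal on Computing*, 11, 1982.

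[Cygan *et al.*, 2019] M. Cygan, M. Mucha, K. Węgrzycki, and M. Włodarczyk. On problems equivalent to (min,+)-convolution. *ACM Transactions on Algorithms*, 15, 2019.

[Fredman, 1976] M. Fredman. New bounds on the complexity of the shortest path problem. *SIAM Journal on Computing*, 5, 1976.

[Gribanov *et al.*, 2022] D. V. Gribanov, I. A. Shumilov, and D. S. Malyshev. Structured (min,+)-convolution and its applications for the shortest vector, closest vector, and separable nonlinear knapsack problems. arXiv:2209.04812, 2022.

[Kivva, 2021] B. Kivva. Improved upper bounds for the rigidity of Kronecker products. In *MFCS*, 2021.

[Klawe and Kleitman, 1990] M. Klawe and D. Kleitman. An almost linear time algorithm for generalized matrix searching. *SIAM Journal on Discrete Mathematics*, 3, 1990.

[Kopelowitz *et al.*, 2016] T. Kopelowitz, S. Pettie, and E. Porat. Higher lower bounds from the 3SUM conjecture. In *SODA*, 2016.

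[Papadopoulos, 2026] K. Papadopoulos. Monge matrix searching for lot sizing with piecewise-concave production costs. arXiv:2610.03277, 2026.

[Serra, 1982] J. Serra. *Image Analysis and Mathematical Morphology.* Academic Press, 1982.

[Zhou, 2026] H. Zhou. On the structure of (min,+) convolution. arXiv:2608.13310, 2026.
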